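# Principal Components and the Central Limit Theorem for Martingale Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sums over panels whose entries are square-integrable martingale differences across individuals and also across dates. No stationarity, exchangeability, mixing or factor representation is assumed. We prove a finite-sample bound on the distance from normality with two terms: the fluctuation of the sum of squares, and the largest singular value of the panel. A companion moment inequality has optimal growth in both of its coefficients. The spectral condition has a converse. In panels with two or more indices and total variance tending to one, the sub-panel sums converge jointly to Gaussian white noise if and only if their sums of squares converge to the corresponding variances and the leading principal components vanish. We extend the normal approximation to weakly predictable two-way panels. We also derive feasible inference for instrumented principal component analysis without stationarity, for martingale scores with a stable sum of squares, bounded instruments and factors, and $T/N\to0$.

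**Keywords:** Large Panel, Central Limit Theorem, Multiparameter Martingale, Principal Components, Two-Way Clustering, IPCA

# 1 Introduction

Inference in a large panel rests on a central limit theorem for a double sum. Factor analysis usually assumes that theorem. It is part of Assumption F in Bai (2003). It is Assumption D(1) in Kelly, Pruitt and Su (2020, henceforth KPS), whose "stochastic panels" yield a law of large numbers from primitive conditions but not a limit distribution.

The assumption has real content. For one time series, a martingale is approximately normal once its sum of squares is stable and its largest increment is small (McLeish, 1974). The same statement is false for panels. Take $z_{i,t}=a_ib_t/\sqrt{NT}$ with independent random signs. These are martingale differences in both directions, all are small, and their squares add to one. Yet their sum converges to a product of two normals (Wang and Woodroofe, 2013).

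We show that one change repairs the statement: **the largest increment must be replaced by the largest singular value.** For an $N\times T$ matrix $Z=(z_{i,t})$, write

$$
S=\sum_{i,t}z_{i,t},\qquad F=\Big(\sum_{i,t}z_{i,t}^2\Big)^{1/2},\qquad s=\|Z\|_{\rm op}. \tag{1}
$$

The ratio $s^2/F^2$ is the share of variation explained by the first uncentered principal component.

**Normal Approximation** Suppose the rows of $Z$ are square-integrable martingale differences, and so are its columns. Let $\xi$ be standard normal, and let $h$ have its first three derivatives bounded by one. Theorem 2 gives

$$
|\mathbb Eh(S)-\mathbb Eh(\xi)|\le C\big(\mathbb E|F^2-1|+\|s\|_2\|F\|_2\big) \tag{2}
$$

for every $N$ and $T$, with a universal constant $C$. Theorem 3 gives, for $p\ge2$,

$$
\|S\|_p\le C\big(\sqrt p\,\|F\|_p+p^2\|s\|_p\big). \tag{3}
$$

Neither power of $p$ can be lowered. The classical two-parameter Burkholder inequality (Métraux, 1978) involves only $\|F\|_p$, and its constant must then be of order $p^2$.

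Spectral conditions are familiar for quadratic and multilinear forms in independent variables (Hanson and Wright, 1971; de Jong, 1987; Nualart and Peccati, 2005). Here there need be no underlying independent variables. To our knowledge, (2) and (3) are the first bounds of this kind for general two-parameter martingales.

**Necessity** Theorem 6 treats martingale panels with any number $d\ge2$ of indices and total variance tending to one. Joint convergence of the sub-panel sums to Gaussian white noise, with a bounded variance density, is equivalent to two conditions. The sums of squares must converge to the corresponding variances, and the largest singular value of every matrix unfolding must vanish.

The closest earlier work assumes stationarity. Volný (2015) obtains a normal limit when one direction is ergodic. Volný (2019, 2026) obtains a normal mixture in general, and Giraudo, Lesigne and Volný (2024) identify the mixture in some cases. Like Volný, we reduce the problem to the sum of squared row sums. The new step is an inequality that controls this quantity without an ergodic theorem. In continuous time, characterizations of the Brownian sheet impose further structure on the martingale (see Zakai, 1981). In econometrics, Menzel (2021), Chiang, Hansen and Sasaki (2024) and Hounyo and Lin (2026) obtain limit distributions from models with latent individual and time effects.

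**Instrumented PCA** Theorem 7 replaces the assumed central limit theorem of KPS with a condition on the leading singular value of the score, which can be estimated. Stationarity and exchangeability are dropped. We retain $T/N\to0$, and assume martingale scores with a stable sum of squares, bounded instruments and factors, and standard moment and rank conditions.

**Outline** Section 2 defines martingale panels. Section 3 compares variance estimators. Section 4 gives the finite-sample bounds, and Section 5 covers multiway panels and the converse. Section 6 applies the results to IPCA, and Section 7 concludes. Proofs are in the Appendix.

# 2 The Data Generating Process

## 2.1 Martingale Panels

A *martingale panel* is a random $N\times T$ matrix $Z$ with square-integrable entries, together with filtrations $(\mathcal G_i)_{i=0}^N$ and $(\mathcal F_t)_{t=0}^T$ satisfying two conditions.

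MP.1 **Across individuals:** $z_{i,t}$ is $\mathcal G_i$-measurable and $\mathbb E[z_{i,t}\mid\mathcal G_{i-1}]=0$.

MP.2 **Across dates:** $z_{i,t}$ is $\mathcal F_t$-measurable and $\mathbb E[z_{i,t}\mid\mathcal F_{t-1}]=0$.

The filtrations need not commute, and their initial $\sigma$-algebras need not be trivial. We think of $\mathcal G_0$ as aggregate information, such as the whole path of common volatility. Normalizing constants are absorbed into $Z$. Entries missing in a nonrandom pattern can be set to zero.

## 2.2 Interpretation

MP.2 is the usual unpredictability of a forecast error. MP.1 holds if individual histories are independent and centered given the aggregates. This is the situation in KPS, where it follows from exchangeability of histories and orthogonality of instruments and errors.

Both conditions restrict only conditional means. They allow omitted pervasive factors, contagion in volatility, and loadings that depend on earlier outcomes of earlier individuals. Section 4.3 allows some predictability in the mean.

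Below, $\|\cdot\|_p$ is the $L^p$ norm and $|\cdot|$ is the Euclidean or Frobenius norm. The letter $C$ denotes a universal constant that may change between occurrences.

# 3 Variance Estimators

Applied work estimates the variance of $S$ in several ways (Petersen, 2009; Cameron, Gelbach and Miller, 2011). The heteroskedasticity-robust estimator is $F^2$. The estimators clustered by individual and by date are

$$
V_{\rm ind}=\sum_i\Big(\sum_tz_{i,t}\Big)^2,\qquad V_{\rm date}=\sum_t\Big(\sum_iz_{i,t}\Big)^2,
$$

and the two-way estimator is $V_{\rm ind}+V_{\rm date}-F^2$. All four are unbiased in a martingale panel. However, the quadratic variations that govern the distribution of $S$ are $V_{\rm ind}$ and $V_{\rm date}$, and stability of $F^2$ does not make them stable. The first principal component controls the gap.

**Theorem 1** (Variance Comparison). *In every martingale panel,*

$$
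\mathbb E|V_{\rm ind}-F^2|+\mathbb E|V_{\rm date}-F^2|\le C\|s\|_2\|F\|_2 .
$$

The order is attained. Let $Z$ be block diagonal with $m$ independent blocks $ab^\top/(2\sqrt m)$, where $a,b\in\{\pm1\}^2$ are independent and uniform. Then $F=1$, $s=m^{-1/2}$, and $V_{\rm ind}-1$ is an average of $m$ random signs.

To see why the theorem holds, let $y_t$ be column $t$ and put $Y_t=y_1+\dots+y_t$. Then

$$
V_{\rm ind}-F^2=2\sum_t\langle Y_{t-1},y_t\rangle .
$$

The singular value bounds $\sum_t\langle w,y_t\rangle^2$ for each single direction $w$. The difficulty is that $Y_{t-1}$ moves, and later columns may be chosen to follow it.

We therefore track $H_t=Y_t^\top Q_tY_t$, where $Q_t=\sum_{r\le t}y_ry_r^\top$. This quantity never exceeds $s^2|Y_t|^2$. Up to a martingale difference, each step raises it by at least $\langle Y_t,y_t\rangle^2$. So the columns cannot follow their own running sum for long without creating a principal component.

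# 4 Finite-Sample Distribution Theory

## 4.1 Normal Approximation

Let $v\in[0,1]$ be $\mathcal G_0$-measurable, and let $\phi$ be the standard normal density. Define

$$
D(S,v)=\sup_h\ \mathbb E\left|\mathbb E[h(S)\mid\mathcal G_0]-\int h(\sqrt v\,x)\phi(x)\,dx\right|,
$$

where $h$ ranges over $C^3$ functions with $|h'|,|h''|,|h'''|\le1$. A random $v$ accommodates aggregate volatility that does not average out.

**Theorem 2** (Normal Approximation). *In every martingale panel, and for every such $v$,*

$$
D(S,v)\le C\big(\mathbb E|F^2-v|+\|s\|_2\|F\|_2\big).
$$

For a diagonal matrix, $s$ is the largest increment, so the result contains a martingale central limit theorem for time series. Diagonal matrices also show that the order is sharp. With $n$ independent copies of a bounded, skewed, standardized variable divided by $\sqrt n$, both sides are of order $n^{-1/2}$ for $v=1$. The lower bound uses $h=\sin$.

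The spectral term can be bounded from primitives, because $s^4\le|ZZ^\top|^2$. Expanding this bound gives the following.

**Corollary 1** (Rectangle Moments). *Let $z_{i,t}=\varepsilon_{i,t}/\sqrt{NT}$ be martingale panels with uniformly bounded $\mathbb E\varepsilon_{i,t}^4$. Suppose $F^2\xrightarrow{p}1$ and*

$$
\frac1{N^2T^2}\sum_{i,j,t,r}\mathbb E[\varepsilon_{i,t}\varepsilon_{j,t}\varepsilon_{i,r}\varepsilon_{j,r}]\to0 .
$$

*Then $S\xrightarrow{d}\mathrm{Normal}(0,1)$.*

As $N,T\to\infty$, it suffices that this one fourth moment tends uniformly to zero when both $|i-j|$ and $|t-r|$ grow. No rate of decay is needed, and no relation between $N$ and $T$.

Both martingale conditions matter. Let $\varepsilon_{i,t}$ be independent standard normals with cross-sectional means $\bar\varepsilon_t$. Let $\omega$ be independent of them and equal to $0$ or $\sqrt2$ with equal probability. Put

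$$
z_{i,t}=\frac{\varepsilon_{i,t}+(\omega-1)\bar\varepsilon_t}{\sqrt{NT}} .
$$

The entries are uncorrelated, MP.2 holds, $F^2\to1$ and $s\to0$. But $S$ has the law of $\omega\xi$, which has an atom at zero.

## 4.2 Tails

**Theorem 3** (Moment Inequality). *Inequality (3) holds in every martingale panel for every $p\ge2$. Neither $\sqrt p$ nor $p^2$ can be replaced by a function of smaller order.*

If $F\le1$ and $s\le\sigma$ almost surely, Markov's inequality gives

$$
\Pr(|S|>x)\le C\exp\big(-c\min\{x^2,\sqrt{x/\sigma}\}\big)
$$

for a universal $c>0$. The tail is therefore sub-Gaussian up to $x=\sigma^{-1/3}$.

## 4.3 Weak Predictability

Now keep only the measurability requirements in MP.1–2. Suppose there are numbers $\delta_m\ge0$ with $\Delta=\sum_{m\ge1}\delta_m<\infty$ such that

$$
\Big\|\mathbb E\Big[\sum_ia_iz_{i,t}\,\Big|\,\mathcal F_{t-m}\Big]\Big\|_2\le\frac{\delta_m|a|}{\sqrt{NT}},\qquad
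\Big\|\mathbb E\Big[\sum_tb_tz_{i,t}\,\Big|\,\mathcal G_{i-m}\Big]\Big\|_2\le\frac{\delta_m|b|}{\sqrt{NT}} \tag{4}
$$

for all nonrandom $a,b$ and all $m\ge1$ for which the conditioning is defined. This is a mixingale condition on portfolios in each direction.

Divide the individuals into $N'$ consecutive groups and the dates into $T'$ consecutive groups. Let $A$ be the $N'\times T'$ matrix of block sums, with Frobenius norm $F_A$ and largest singular value $s_A$. Put

$$
\epsilon=\Delta\max\{N'/N,\ T'/T\}^{1/2}.
$$

**Theorem 4** (Weak Predictability). *Under (4), if $\|F_A\|_2\le2$ and $\epsilon\le1$, then*

$$
D(S,v)\le C\big(\mathbb E|F_A^2-v|+\|s_A\|_2+\epsilon\big).
$$

# 5 Multiway Panels and the Converse

## 5.1 More Than Two Indices

A *$d$-way martingale panel* is a finite square-integrable array $(z_{i_1,\dots,i_d})$ whose slices in each direction are martingale differences for some filtration. We use $\mathcal G_0$ for the initial $\sigma$-algebra of the first direction.

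For a nonempty proper subset $J\subset\{1,\dots,d\}$, the unfolding $Z_J$ is the matrix whose rows are indexed by the coordinates in $J$ and whose columns are indexed by the rest. Define $S$ and $F$ as before, and set

$$
s=\max_J\|Z_J\|_{\rm op}.
$$

**Theorem 5** (Multiway Approximation). *For every $d$-way martingale panel with $d\ge2$, and every $\alpha\in(0,1)$,*

$$
D(S,v)\le C_{d,\alpha}\big(\mathbb E|F^2-v|+\|s\|_2^{1-\alpha}\|F\|_2^{1+\alpha}\big).
$$

## 5.2 Characterizing the Gaussian Limit

In an array of size $n_1\times\dots\times n_d$, place entry $(i_1,\dots,i_d)$ at the point $(i_1/n_1,\dots,i_d/n_d)$. A *box* is a product of half-open subintervals of $(0,1]$. Let $S(R)$ and $F(R)^2$ be the sum and the sum of squares over a box $R$.

**Theorem 6** (Characterization). *Let $Z_n$ be $d$-way martingale panels, $d\ge2$, with $\mathbb EF_n^2\to1$. Let $\mu$ be a probability measure on $(0,1]^d$ with bounded density. The following are equivalent.*

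(a) *The finite-dimensional distributions of $(S_n(R))_R$ converge to those of a centered Gaussian family with covariance $\mu(R\cap R')$.*

(b) *$F_n(R)^2\xrightarrow{p}\mu(R)$ for every box $R$, and $s_n\xrightarrow{p}0$.*

The converse concerns all sub-panel sums jointly. We do not claim that normality of the grand sum alone forces $s_n\to0$.

For a stationary, jointly ergodic martingale panel, the condition on sums of squares is automatic after normalization by the ergodic theorem (Lemma 2 of KPS). The leading principal component then decides the matter alone.

## 5.3 When a Principal Component Survives

One might hope that the singular values also determine the limit when they do not vanish. For general martingale panels they do not.

**Proposition 1** (Same Spectra, Different Limits). *There are two sequences of two-way martingale panels whose singular values have the same nonrandom limits on every box, but whose sums have different limit distributions.*

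The construction rotates a pair of factors according to earlier rows. Singular values cannot detect that rotation.

# 6 Application to IPCA

The model of KPS is

$$
x_{i,t}=c_{i,t}\Gamma^0f_t+e_{i,t},
$$

where $c_{i,t}$ is $1\times L$ and $f_t$ is $K\times1$, with $K<L$ fixed. The estimator is a global minimizer of the sum of squared errors over $\Gamma$ and $\{f_t\}$. We use their normalization $\Gamma=[\mathbb I_K;B]$, with a fixed true value $B^0$. Put $\widehat\Omega_t=N^{-1}\sum_ic_{i,t}^\top c_{i,t}$. The law of the data may change with $N$ and $T$, while $M$ below is a fixed constant.

**Assumption A** (Orthogonality). *The coordinates of $c_{i,t}^\top e_{i,t}$ are martingale panels for common filtrations. The factor $f_t$ and a symmetric matrix $\Omega_t$ are measurable with respect to both $\mathcal G_0$ and $\mathcal F_{t-1}$.*

Thus $\mathcal F_{t-1}$ includes the date-$t$ factor. The assumption says that this information does not help predict $c_{i,t}^\top e_{i,t}$.

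**Assumption B** (Regularity). *We have $|c_{i,t}|,|f_t|\le M$, $\mathbb E|c_{i,t}^\top e_{i,t}|^4\le M$ and $\mathbb E|\widehat\Omega_t-\Omega_t|^2\le M/N$. The eigenvalues of $\Omega_t$ lie in $[1/M,M]$. With probability tending to one, $T^{-1}\sum_tf_tf_t^\top\succeq\mathbb I_K/M$.*

Let $U=[-B^0,\mathbb I_{L-K}]$ and $W_t=(U\Omega_t^{-1}U^\top)^{-1}$. With $\operatorname{vect}$ denoting row-wise vectorization, define

$$
\psi_{i,t}=\frac{\operatorname{vect}\big(W_tU\Omega_t^{-1}c_{i,t}^\top e_{i,t}f_t^\top\big)}{\sqrt{NT}},\qquad
H=\frac1T\sum_tW_t\otimes f_tf_t^\top .
$$

**Assumption C** (Sum of Squares). *$\sum_{i,t}\psi_{i,t}\psi_{i,t}^\top-V\xrightarrow{p}0$, where $V$ is $\mathcal G_0$-measurable and has eigenvalues in $[1/M,M]$.*

The matrix $V$ may be random and need not converge.

Each coordinate of $\psi$ forms an $N\times T$ matrix. Let $s_\psi$ be the largest singular value among these matrices. Hats denote plug-in versions based on $\widehat B,\widehat\Omega_t,\widehat f_t$ and the residuals, and $\widehat V=\sum_{i,t}\widehat\psi_{i,t}\widehat\psi_{i,t}^\top$.

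**Theorem 7** (IPCA Inference). *Under Assumptions A–C, as $N,T\to\infty$ with $T/N\to0$, we have $\widehat s_\psi-s_\psi\xrightarrow{p}0$. If $\widehat s_\psi\xrightarrow{p}0$, then*

$$
\sqrt{NT}\,\widehat V^{-1/2}\widehat H\operatorname{vect}(\widehat B-B^0)\xrightarrow{d}\mathrm{Normal}(0,\mathbb I).
$$

# 7 Conclusion

For a panel that is a martingale in each direction, the largest singular value plays the role of the largest increment in a time series. It controls the gap between clustered and unclustered variance estimates. Together with the sum of squares, it bounds the error of the normal approximation and the tails. Its disappearance is also necessary for a Gaussian white-noise limit. Within this class of panels, conditions on higher-order dependence can be replaced by a condition on a principal component of the score.

# Appendix

## A Cited Inequalities

Besides the inequalities of Doob and Khintchine, we use the following. Here $(d_j)$ is a finite martingale difference sequence and $\mathbb E_j$ is conditional expectation at step $j$.

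**(I1)** For real $d_j$ and $q\ge1$,
$$\Big\|\sum d_j\Big\|_q\le Cq\Big\|\Big(\sum d_j^2\Big)^{1/2}\Big\|_q .$$
For $q\ge2$, the factor $Cq$ may be replaced by $q$. For Euclidean-valued $d_j$, $\|(\sum|d_j|^2)^{1/2}\|_4\le3\|\sum d_j\|_4$ (Garsia, 1973; Burkholder, 1991).

**(I2)** If $a_j\ge0$ are adapted and $\mathbb E_k\sum_{j\ge k}a_j\le\mathbb E_k\Xi$ for every $k\ge1$, then $\|\sum a_j\|_q\le q\|\Xi\|_q$ for $q\ge1$ (Garsia, 1973).

**(I3)** For real $d_j$ and $p\ge2$ (Pinelis, 1994, Theorem 4.1),
$$\Big\|\sum d_j\Big\|_p\le C\sqrt p\,\Big\|\Big(\sum\mathbb E_{j-1}d_j^2\Big)^{1/2}\Big\|_p+Cp\,\big\|\max_j|d_j|\big\|_p .$$

**(I4)** Let $|\cdot|_{(p)}$ be the Schatten $p$-norm, $2\le p<\infty$. For matrix-valued $d_j$ of any size,
$$\mathbb E\Big|\sum d_j\Big|_{(p)}^2\le C_p\,\mathbb E\Big[\Big|\Big(\sum d_jd_j^\top\Big)^{1/2}\Big|_{(p)}^2+\Big|\Big(\sum d_j^\top d_j\Big)^{1/2}\Big|_{(p)}^2\Big].$$
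This combines the unconditionality of martingale differences in Schatten classes (Bourgain, 1986) with the noncommutative Khintchine inequality (Lust-Piquard, 1986).

## B Proofs

### B.1 The Main Inequality and Theorem 1

**Lemma 1.** *Let the columns $y_1,\dots,y_T$ of $Z$ be square-integrable martingale differences. Let $X=\sum_ty_t$, with coordinates $X_i$. Then*

$$
\mathbb E\big||X|^2-F^2\big|\le C\|s\|_2\|F\|_2, \tag{5}
$$
$$
\mathbb E\Big(\sum_iX_i^4\Big)^{1/2}\le C\|s\|_2\|F\|_2, \tag{6}
$$
$$
\|X\|_p\le\|F\|_p+Cp^{3/2}\|s\|_p\qquad(p\ge2). \tag{7}
$$

*Proof.* Define $Y_t,Q_t,H_t$ as in Section 3, all zero at $t=0$. Put $s_t=\|Q_t\|_{\rm op}^{1/2}$ and $Y_t^*=\max_{r\le t}|Y_r|$. For $\delta>0$, let

$$g_t=s_tY_t^*+\delta .$$

This process is adapted and nondecreasing, and $H_t\le g_t^2$. Dividing by such a running maximum is a device taken from Garsia (1973).

With $m_t=2Y_{t-1}^\top Q_{t-1}y_t$, direct expansion gives

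$$
H_t-H_{t-1}=m_t+y_t^\top Q_{t-1}y_t+\langle Y_t,y_t\rangle^2 . \tag{8}
$$

Since $|y_t|\le2Y_t^*$, we have

$$|m_t|\le2|Q_{t-1}Y_{t-1}|\,|y_t|\le4g_{t-1}g_t .$$

As $g_T$ is integrable, $m_t/g_{t-1}$ is an integrable martingale difference.

Set $a_t=\langle Y_t,y_t\rangle^2/g_t$. By (8),

$$
\begin{aligned}
a_t&\le\frac{H_t-H_{t-1}-m_t}{g_t}\\
&=\frac{H_t}{g_t}-\frac{H_{t-1}}{g_{t-1}}-\frac{m_t}{g_{t-1}}+\frac{H_{t-1}+m_t}{g_{t-1}g_t}(g_t-g_{t-1})\\
&\le\frac{H_t}{g_t}-\frac{H_{t-1}}{g_{t-1}}-\frac{m_t}{g_{t-1}}+5(g_t-g_{t-1}).
\end{aligned}
$$

Summing over $t>k$ gives $\mathbb E_k\sum_{t>k}a_t\le6\,\mathbb E_kg_T$. Also $a_k\le g_k$, because $|y_k|\le s_k$. Hence (I2) yields $\|\sum a_t\|_q\le7q\|g_T\|_q$ for $q\ge1$.

Now $\sum_t\langle Y_t,y_t\rangle^2\le g_T\sum_ta_t$. Apply Cauchy–Schwarz, let $\delta\to0$, and use Doob's inequality:

$$
\Big\|\Big(\sum_t\langle Y_t,y_t\rangle^2\Big)^{1/2}\Big\|_q\le\sqrt{7q}\,\|sY_T^*\|_q\le2\sqrt{7q}\,\|s\|_{2q}\|X\|_{2q}.
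$$

We have $\langle Y_{t-1},y_t\rangle=\langle Y_t,y_t\rangle-|y_t|^2$ and $\sum_t|y_t|^4\le s^2F^2$. Applying (I1) to $|X|^2-F^2=2\sum_t\langle Y_{t-1},y_t\rangle$ therefore gives

$$
\big\||X|^2-F^2\big\|_q\le Cq^{3/2}\|s\|_{2q}\big(\|X\|_{2q}+\|F\|_{2q}\big). \tag{9}
$$

For $q=1$ this is (5), since $\|X\|_2=\|F\|_2$. For (7), assume $\|F\|_p<\infty$ and take $q=p/2$. The left side of (9) is at least $\|X\|_p^2-\|F\|_p^2$. Divide by $\|X\|_p+\|F\|_p$.

For (6), let $r_i$ be the norm of row $i$. Deleting rows increases neither $s$ nor $F$. Applying (5) to two complementary sets of rows gives

$$\mathbb E\Big|\sum_i\pm(X_i^2-r_i^2)\Big|\le C\|s\|_2\|F\|_2$$

for each fixed choice of signs. Average over signs and use Khintchine's inequality to obtain the same bound, up to a constant, for $\mathbb E(\sum_i(X_i^2-r_i^2)^2)^{1/2}$. Finally, $(\sum_ir_i^4)^{1/2}\le sF$. □

Theorem 1 is (5) applied to $Z$ and to $Z^\top$.

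### B.2 Proof of Theorem 2

The next lemma is a version of Lindeberg's replacement argument.

**Lemma 2.** *If $(X_i)$ are square-integrable martingale differences for $(\mathcal G_i)$, then*

$$
D\Big(\sum_iX_i,\,v\Big)\le\mathbb E\Big|\sum_iX_i^2-v\Big|+2\,\mathbb E\Big(\sum_iX_i^4\Big)^{1/2}.
$$

*Proof.* Fix an admissible $h$ and let $u(w,x)=\mathbb Eh(x+\sqrt{w^+}\,\xi)$. For $w>0$, $u_w=u_{xx}/2$. Put $S_i=\sum_{k\le i}X_k$ and $w_i=v-\sum_{k\le i}X_k^2$. Define

$$R_i=u(w_i,S_i)-u(w_{i-1},S_{i-1})-u_x(w_{i-1},S_{i-1})X_i .$$

Since $|u_{xx}|\le1$, we always have $|R_i|\le X_i^2$. If $w_i\ge0$, then for some $\tilde x$ between $S_{i-1}$ and $S_i$,

$$R_i=\frac12\int_{w_i}^{w_{i-1}}\big[u_{xx}(w_{i-1},\tilde x)-u_{xx}(w,S_i)\big]dw .$$

The integrand is at most $2|X_i|$ in absolute value, because $|h'''|\le1$. So $|R_i|\le|X_i|^3$ for these steps.

Write $\Lambda=(\sum_iX_i^4)^{1/2}$. The steps with $w_i\ge0$ have total square at most $v\le1$, so by Cauchy–Schwarz they contribute at most $\Lambda$. The other steps contribute at most

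$$(-w_N)^++\max_iX_i^2\le(-w_N)^++\Lambda .$$

Also $|u(w_N,S_N)-h(S_N)|\le w_N^+/2$. The terms $u_x(w_{i-1},S_{i-1})X_i$ have mean zero given $\mathcal G_0$. Telescoping proves the lemma. □

Apply Lemma 2 to the row sums, which are martingale differences by MP.1. By MP.2, inequalities (5) and (6) bound the right side. This proves Theorem 2. □

### B.3 Proof of Theorem 3

Assume $\|F\|_p<\infty$. Let $X$ be the vector of row sums. Put $b=\|X\|_p$ and $m=(\sum_i\mathbb E|X_i|^p)^{1/p}$. We first show

$$
\|S\|_p\le C(\sqrt p\,b+pm). \tag{10}
$$

For $p\le4$ this follows from (I1). For $p>4$, put $P=\sum_i\mathbb E_{i-1}X_i^2$ and $a=\|P^{1/2}\|_p$. By (I3), it suffices to show $a\le C(b+\sqrt p\,m)$, and we may assume $a\ge m$.

Hölder's inequality gives

$$\sum_i\mathbb E_{i-1}X_i^4\le P^{\frac{p-4}{p-2}}\Big(\sum_i\mathbb E_{i-1}|X_i|^p\Big)^{\frac2{p-2}} .$$

A second application gives

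$$\Big\|\Big(\sum_i\mathbb E_{i-1}X_i^4\Big)^{1/2}\Big\|_{p/2}\le a^{\frac{p-4}{p-2}}m^{\frac p{p-2}}\le am .$$

Apply (I3) with exponent $p/2$ to $X_i^2-\mathbb E_{i-1}X_i^2$, whose maximum has $L^{p/2}$ norm at most $2m^2$. This yields

$$a^2\le b^2+C\sqrt p\,am+Cpm^2,$$

which proves (10).

Next apply (I1) along each row. Since $r_i\le s$,

$$m^p\le p^p\,\mathbb E\sum_ir_i^p\le p^p\,\mathbb E[s^{p-2}F^2].$$

Consequently

$$pm\le p^{4/p}\big(p^2\|s\|_p\big)^{1-2/p}\|F\|_p^{2/p}\le5\big(p^2\|s\|_p+\|F\|_p\big).$$

Insert this and (7) into (10) to obtain (3).

For sharpness, independent signs divided by $\sqrt{NT}$ have $F=1$, $\|s\|_p\to0$ and a normal limit. So the order $\sqrt p$ is needed.

Now let $(a_i)$ take steps $\tau$ with probability $1/(1+\tau)$ and $-1$ otherwise. Stop after the first negative step or after $\lfloor\tau^{-2}\rfloor$ steps. These are martingale differences with $\sum a_i^2\le2$. As $\tau\to0$, their sum converges in law to a unit exponential minus one. Its $L^p$ norm is thus at least $cp$ for small $\tau$.

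For an independent copy $(b_t)$, the panel $(a_ib_t)$ has $F=s\le2$ and $\|S\|_p\ge c^2p^2$. So the order $p^2$ is needed. □

### B.4 Proof of Theorem 4

Fix weights $a$ and put $\beta=\Delta|a|/\sqrt{NT}$. Let $p_l$ be the conditional mean of the sum of $\sum_ia_iz_{i,t}$ over date block $l$, given the information just before that block.

By (4), $\|p_l\|_2\le\beta$. The conditional mean of $\sum_{k>l}p_k$, given the same information, also has norm at most $\beta$. Expanding the square gives

$$
\sum_l\mathbb Ep_l^2\le T'\beta^2,\qquad\mathbb E\Big(\sum_lp_l\Big)^2\le3T'\beta^2 . \tag{11}
$$

The same argument applies in the other direction.

Write $A=A^\circ+P$, where each column of $P$ is the predictable part of the corresponding column of $A$. Apply (11) to the indicator of each group of individuals and add:

$$\mathbb E|P|^2\le\epsilon^2,\qquad\mathbb E|P\mathbf 1|^2\le3\epsilon^2 .$$

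Likewise write $A\mathbf 1=X+\pi$, where $X$ has martingale difference coordinates and $\pi$ is predictable across groups of individuals. Then

$$\mathbb E|\pi|^2\le\epsilon^2,\qquad\mathbb E(\mathbf 1^\top\pi)^2\le3\epsilon^2 .$$

It follows that $\|X-A^\circ\mathbf 1\|_2\le3\epsilon$.

The columns of $A^\circ$ are martingale differences. Its Frobenius and operator norms differ from those of $A$ by at most $\epsilon$ in $L^2$. So (5), (6) and Cauchy–Schwarz give

$$\mathbb E\big||X|^2-F_A^2\big|+\mathbb E\Big(\sum_kX_k^4\Big)^{1/2}\le C(\|s_A\|_2+\epsilon).$$

Apply Lemma 2 to $X$. Since $|h'|\le1$, replacing $\sum_kX_k$ by $S$ costs at most $\sqrt3\,\epsilon$. □

### B.5 Proof of Theorem 5

Take $p=2/\alpha$ and define

$$\sigma(Z)=\sum_J\big(\mathbb E|Z_J|_{(p)}^2\big)^{1/2}.$$

By Hölder's inequality,

$$\|s\|_2\le\sigma(Z)\le2^d\|s\|_2^{1-\alpha}\|F\|_2^{\alpha}.$$

For $d\ge3$, sum over the last index to obtain a $(d-1)$-way martingale panel $Z'$. It has the same sum $S$ and the same value of $\|F\|_2$.

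An unfolding $Z'_J$ is a sum of matrix martingale differences $d_k$, one for each slice. They satisfy

$$\sum_kd_kd_k^\top=Z_JZ_J^\top,\qquad\sum_kd_k^\top d_k=Z_{J\cup\{d\}}^\top Z_{J\cup\{d\}} .$$

Hence (I4) gives $\sigma(Z')\le C_{d,\alpha}\sigma(Z)$. Treating the slices as columns in (5) gives

$$\mathbb E|F(Z')^2-F(Z)^2|\le C\sigma(Z)\|F\|_2 .$$

Repeat until two indices remain, and apply Theorem 2. □

### B.6 Proof of Theorem 6

**(b) implies (a).** Since $F_n^2\xrightarrow{p}1$ and $\mathbb EF_n^2\to1$, the variables $F_n^2$ are uniformly integrable. Thus $\|s_n\|_2\to0$ and $F_n(R)^2\to\mu(R)$ in $L^1$.

Multiply the entries by a step function $g=\sum_kc_k1_{R_k}$, scaled so that $\int g^2d\mu\le1$. The result is a martingale panel whose sum of squares converges in $L^1$ to $\int g^2d\mu$. Its unfoldings have operator norm at most $s_n\sum_k|c_k|$. Theorem 5 and the Cramér–Wold device give (a).

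**(a) implies (b).** Constants in this part may depend on $d$ and $\mu$.

*Step 1: uniform integrability.* Distinct entries are uncorrelated, so $\mathbb ES_n(R)^2$ is additive over disjoint boxes. Fatou's lemma gives $\liminf\mathbb ES_n(R)^2\ge\mu(R)$, and the total variance tends to one. Hence $\mathbb ES_n(R)^2\to\mu(R)$, and $S_n(R)^2$ is uniformly integrable for each box.

*Step 2: small sums imply small sums of squares.* Put $\Phi(x)=\min(x^2,x^4)$. We claim that every $d$-way martingale panel satisfies

$$
\mathbb E\Phi(F)\le C\,\mathbb E\Phi(|S|). \tag{12}
$$

Let $Y$ be the terminal value of a Euclidean martingale started at zero. Split it as $Y1_{|Y|\le1}+Y1_{|Y|>1}$, and let $a,b$ be the square functions of the martingales generated by the two parts. By (I1) and orthogonality,

$$\mathbb Ea^4+\mathbb Eb^2\le C\,\mathbb E\Phi(|Y|).$$

The original square function is at most $a+b$, and $\Phi(a+b)\le16a^4+4b^2$. Summing out one index at a time now proves (12).

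*Step 3: aggregation cannot hide a principal component.* Divide one direction of a martingale panel $Z$ into $M$ consecutive slabs, with Frobenius norms $F_1,\dots,F_M$. Let $\widetilde Z$ be obtained by summing within the intervals of any finer partition of that direction. We claim that for every $J$,

$$
\mathbb E\|Z_J\|_{\rm op}^2\le\mathbb E\Big(\sum_lF_l^4\Big)^{1/2}+\|F\|_2\big(2M\,\mathbb E\|\widetilde Z_J\|_{\rm op}^2\big)^{1/2}. \tag{13}
$$

By transposition, we may assume that the direction belongs to $J$. Write $Z_J^\top Z_J=\sum_lQ_l$, where $Q_l$ comes from slab $l$. Put $Q_{>l}=\sum_{k>l}Q_k$ and $P_l=Q_l/\operatorname{tr}Q_l$, with $P_l=0$ if $Q_l=0$. Then

$$
\|Z_J\|_{\rm op}^4\le\Big|\sum_lQ_l\Big|^2\le\sum_lF_l^4+2F^2\sum_l\operatorname{tr}(P_lQ_{>l}).
$$

The bounded matrix $P_l$ is known at the end of slab $l$. Orthogonality of the later martingale differences gives

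$$
\mathbb E\operatorname{tr}(P_lQ_{>l})=\mathbb E\operatorname{tr}(P_l\widetilde Q_{>l})\le\mathbb E\|\widetilde Z_J\|_{\rm op}^2 ,
$$

where $\widetilde Q_{>l}$ is defined from $\widetilde Z$ in the same way. Taking square roots and using Cauchy–Schwarz proves (13).

*Step 4: the singular values vanish.* For $m$ a power of two, let $Z_n^{k,m}$ be obtained by summing within $m$ equal intervals in each of the first $k$ directions. It is a martingale panel with the same expected sum of squares. Fix $J$ and define

$$\rho_k=\limsup_{m\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\|(Z_n^{k,m})_J\|_{\rm op}^2 .$$

By (a), $(Z_n^{d,m})_J$ converges in law to an $a\times b$ matrix $G$ with $a,b\ge m$. Its entries are independent centered normals with variances at most $C/(ab)$. Therefore

$$\mathbb E\|G\|_{\rm op}^4\le\mathbb E|G^\top G|^2\le C\,\frac{a+b+1}{ab}\le\frac Cm .$$

With Step 1, this gives $\rho_d=0$.

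Fix a power of two $M\le m$, and cut $Z_n^{k-1,m}$ into $M$ equal slabs in direction $k$. Each slab sum has a normal limit with variance at most $C/M$. By (12) and Step 1,

$$\limsup_n\sum_l\mathbb E\Phi(F_l)\le C/M .$$

Also $(\sum_lF_l^4)^{1/2}\le(\sum_l\Phi(F_l))^{1/2}+\sum_l\Phi(F_l)$. So (13) gives

$$\rho_{k-1}\le CM^{-1/2}+\sqrt{2M\rho_k}.$$

If $\rho_k=0$, letting $M\to\infty$ shows that $\rho_{k-1}=0$. Hence every $\rho_k$ is zero, for every $J$. In particular $\|s_n\|_2\to0$.

*Step 5: the sums of squares converge.* Restrict all arrays to a dyadic box $R$, and take $m$ large enough that $R$ is a union of cells.

Regard the direction-$k$ slices of $Z_n^{k-1,m}$ as columns, placing slices from different intervals in mutually orthogonal subspaces. This does not increase the operator norm. The sum of these columns has squared norm $F(Z_n^{k,m})^2$. By (5) and Step 4,

$$\lim_m\ \limsup_n\ \mathbb E\big|F(Z_n^{k,m})^2-F(Z_n^{k-1,m})^2\big|=0 .$$

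As $n\to\infty$, $F(Z_n^{d,m})^2$ converges in law to a variable with mean $\mu(R)$ and variance at most $C/m^d$. Summing over $k$ and letting $m\to\infty$ gives $F_n(R)^2\xrightarrow{p}\mu(R)$. General boxes follow by monotonicity. □

### B.7 Proof of Proposition 1

Take $n$ odd, $N=2n$ and $T=n$. Let $a_i,b_t\in\{\pm1\}^2$ and $\varepsilon_i\in\{\pm1\}$ be independent and uniform. Let $w$ be either the unit vector in the direction of $\sum_{i\le n}a_i$ or its rotation by a right angle. Define

$$
z_{i,t}=\frac{a_i^\top b_t}{2n}\quad(i\le n),\qquad
z_{i,t}=\frac{\varepsilon_i\,w^\top b_t}{\sqrt2\,n}\quad(i>n).
$$

MP.1 holds with all $b_t$ placed in $\mathcal G_0$. MP.2 holds with all $a_i$ and $\varepsilon_i$ placed in $\mathcal F_0$.

Consider a box covering fractions $\alpha$ and $\beta$ of the two row groups and a fraction $\tau$ of the dates. The sub-panel has rank at most two. Its squared singular values converge to the eigenvalues of

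$$\tau\big(\alpha\,\mathbb I_2/4+\beta\,ww^\top/2\big),$$

which do not depend on $w$.

The sum converges in law to $(\xi/2+\zeta w/\sqrt2)^\top\eta$. Here $\xi,\eta\in\mathbb R^2$ and $\zeta\in\mathbb R$ are independent standard normals, and $w$ is parallel or perpendicular to $\xi$. The fourth moment of the limit is

$$3\,\mathbb E\big(|\xi|^2/4+\zeta^2/2\big)^2+\tfrac32\,\mathbb E(w^\top\xi)^2 .$$

The last term equals $3$ in the first case and $0$ in the second. □

### B.8 Proof of Theorem 7

Constants here may depend on $M,K,L$ and $B^0$. Put $u_t=N^{-1}\sum_ic_{i,t}^\top e_{i,t}$. By MP.1, $\mathbb E|u_t|^2\le C/N$. Since $T/N\to0$, we have $\sum_t|\widehat\Omega_t-\Omega_t|^2=o_p(1)$. We may therefore assume that all $\widehat\Omega_t$ are uniformly well conditioned.

*Preliminary rate.* Up to a constant and a factor $N$, the objective at $(\Gamma,\{g_t\})$ is

$$
\sum_t(\theta_t-\Gamma g_t)^\top\widehat\Omega_t(\theta_t-\Gamma g_t),\qquad\theta_t=\Gamma^0f_t+\widehat\Omega_t^{-1}u_t .
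$$

A minimizer exists because the set of $K$-dimensional subspaces is compact. Comparing it with the true parameters gives

$$
\frac1T\sum_t|\widehat\Gamma\widehat f_t-\Gamma^0f_t|^2=O_p(1/N). \tag{14}
$$

By the eigenvalue condition on the factors, the columns of $\Gamma^0$ lie within $O_p(N^{-1/2})$ of the span of $\widehat\Gamma$. So the normalization is available with probability tending to one, and $\widehat B-B^0=O_p(N^{-1/2})$. The top $K$ coordinates in (14) give $T^{-1}\sum_t|\widehat f_t-f_t|^2=O_p(1/N)$.

*Expansion.* The first-order condition for $\widehat f_t$ makes $\widehat\Omega_t(\theta_t-\widehat\Gamma\widehat f_t)$ orthogonal to $\widehat\Gamma$. It therefore equals $\widehat U^\top y_t$, where $y_t$ is its lower block. Multiplying by $\widehat U\widehat\Omega_t^{-1}$ gives $y_t=\widehat W_t\widehat U\theta_t$.

The first-order condition for $\widehat B$ is $\sum_ty_t\widehat f_t^\top=0$. Since $\widehat U\Gamma^0=B^0-\widehat B$, it reads

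$$
\frac1T\sum_t\widehat W_t(\widehat B-B^0)f_t\widehat f_t^\top=\frac1T\sum_t\widehat W_t\widehat U\widehat\Omega_t^{-1}u_t\widehat f_t^\top .
$$

By Cauchy–Schwarz and the preliminary rates, removing the hats on the right costs $O_p(1/N)$. The vectorized left side is $(H+o_p(1))\operatorname{vect}(\widehat B-B^0)$, and $H^{-1}=O_p(1)$. Since $\sum_{i,t}\psi_{i,t}=O_p(1)$ and $T/N\to0$,

$$
\sqrt{NT}\,H\operatorname{vect}(\widehat B-B^0)=\sum_{i,t}\psi_{i,t}+o_p(1). \tag{15}
$$

*Plug-in quantities.* We have $\sum_t|\widehat f_t-f_t|^2=O_p(T/N)=o_p(1)$. Thus $\widehat f_t$, $\widehat\Omega_t$ and $\widehat W_t$ are consistent uniformly in $t$, and $\max_{i,t}|\widehat e_{i,t}-e_{i,t}|=o_p(1)$. Hence

$$\sum_{i,t}|\widehat\psi_{i,t}-\psi_{i,t}|^2=o_p(1).$$

It follows that $\widehat s_\psi-s_\psi$, $\widehat V-V$ and $\widehat H-H$ are all $o_p(1)$.

*Normality.* For fixed $\lambda$, Assumption A makes $(\lambda^\top\psi_{i,t})$ a martingale panel. Its sum of squares is bounded in $L^2$ by Assumption B. So the convergence in Assumption C holds in $L^1$, and $s_\psi\xrightarrow{p}0$ implies $\|s_\psi\|_2\to0$.

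After rescaling so that $\lambda^\top V\lambda\le1$, Theorem 2 applies to multiples of sines and cosines. For every $\lambda$ it gives

$$
\mathbb E\Big|\mathbb E\big[e^{\mathrm i\lambda^\top\sum\psi_{i,t}}\,\big|\,\mathcal G_0\big]-e^{-\lambda^\top V\lambda/2}\Big|\to0 .
$$

Along any subsequence on which $V\xrightarrow{d}V_\infty$, the pair $(\sum\psi_{i,t},V)$ therefore converges in law to $(V_\infty^{1/2}\xi,V_\infty)$, where $\xi$ is a standard normal vector independent of $V_\infty$. Hence $V^{-1/2}\sum\psi_{i,t}\xrightarrow{d}\mathrm{Normal}(0,\mathbb I)$. Combining this with (15) completes the proof. □
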